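# NCP Functions and the Approximability of Expected Residual Minimization for Monotone Stochastic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected residual minimization (ERM) formulation of a stochastic linear complementarity problem depends on an NCP function and is usually nonconvex. We consider all continuous residuals $\psi(a,b)$ that can tend to zero only when $\min(a,b)$ does, and problems with finitely many scenarios whose mean matrix is monotone with modulus $\mu\ge0$. For each such $\psi$ we determine the best approximation ratio attainable in polynomial time, assuming P $\ne$ NP and allowing an arbitrarily small additive error per coordinate on bounded regions. It is the least factor by which $\psi$ must be changed to become a convex function plus a nonnegative multiple of $ab-\mu a^2$. For $\mu=0$ this factor is infinite for every such residual. When a condition number $\kappa$ is bounded, one convex quadratic program gives the ratio $(\kappa+1)/2$ for the "min" function and $(3-2\sqrt2)\kappa+O(1)$ for the Fischer-Burmeister function. Both leading constants are optimal as $\kappa\to\infty$ unless P = NP. For nonlinear problems with the "min" function, a contraction gives the ratio $\kappa^2$, and any smaller ratio requires exponentially many function evaluations.

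**Key words.** Stochastic complementarity problem, NCP function, expected residual minimization, convexity, hardness of approximation.

**AMS subject classifications.** 90C33, 90C15, 90C60

## 1 Introduction

The stochastic linear complementarity problem (SLCP) asks for $x\in R^n$ with

$$x\ge0,\quad F(x,\omega):=M(\omega)x+q(\omega)\ge0,\quad x^TF(x,\omega)=0, \tag{1.1}$$

where $M(\omega)$ and $q(\omega)$ have finite second moments. Since $x$ is chosen before $\omega$ is observed, (1.1) has to be replaced by a deterministic problem. The expected value method [11] replaces $F$ by its mean. Chen and Fukushima [5] introduced the *expected residual minimization* (ERM) problem

$$\min_{x\in X}\ f_\psi(x):=\mathbf E\sum_{i=1}^n\psi(x_i,F_i(x,\omega)), \tag{1.2}$$

where $\psi$ is the square of an NCP function. Unless stated otherwise, $X=R^n_+$. They studied the "min" function and the Fischer-Burmeister (FB) function,

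$$\psi_1(a,b)=\min(a,b)^2,\qquad \psi_2(a,b)=\big(a+b-\sqrt{a^2+b^2}\big)^2,$$

and found that the choice affects the existence of solutions. Their paper ends by weighing the reliability of ERM against the need to solve a nonconvex problem.

Later work treats existence and robustness of solutions [7, 8] and the computation of stationary points [22]. Agdeppa, Yamashita and Fukushima [1] obtained convex ERM problems from the regularized gap and D-gap functions under strong monotonicity; see also [12, 17]. Convex models under mere monotonicity have been built from the gap function [6, 21], which on $R^n_+$ is infinite unless $F(x,\omega)\ge0$. These results give sufficient conditions for particular functions. In this paper, we determine which residuals make (1.2) tractable, and how closely it can be solved for all the others.

Let $H=R_+\times R$. We call $\psi:H\to R_+$ a *residual function* if it is continuous, vanishes where $\min(a,b)=0$, and satisfies

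$$\inf\{\psi(a,b)\mid (a,b)\in H,\ |\min(a,b)|\ge t\}>0\qquad\text{for all } t>0. \tag{1.3}$$

Besides $\psi_1$ and $\psi_2$, examples are the squared penalized FB function [4] and the regularized gap function [10]:

$$\psi_3(a,b)=\big(\vartheta(a+b-\sqrt{a^2+b^2})+(1-\vartheta)ab_+\big)^2,\qquad 0<\vartheta<1,$$

$$\psi^\tau(a,b)=\max_{z\ge0}\Big\{b(a-z)-\frac\tau2(a-z)^2\Big\}=ab-\frac\tau2a^2+\frac{(\tau a-b)_+^2}{2\tau},\qquad\tau>0.$$

Here $t_+=\max(t,0)$. Vector norms are Euclidean, and matrix norms are the induced ones.

Fix rational numbers $\mu,\nu\ge0$ with $4\mu\nu<1$, and put

$$Q(a,b)=ab-\mu a^2-\nu b^2.$$

Let $\mathcal C(\mu,\nu)$ be the class of SLCPs such that

$$x^T\mathbf E[M(\omega)]x\ge\mu\|x\|^2+\nu\,\mathbf E\|M(\omega)x\|^2\qquad\forall x\in R^n. \tag{1.4}$$

Thus $\mathcal C(0,0)$ is the class of monotone SLCPs of [7], and $\mathcal C(\mu,0)$ is its strongly monotone counterpart. For $\kappa>1$ we write $\mathcal C_\kappa=\mathcal C(\frac1{2\kappa},\frac1{2\kappa})$ and regard $\kappa$ as a condition number. Every SLCP with a positive definite mean matrix lies in some $\mathcal C_\kappa$.

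The expected value method gives no approximation guarantee even in the best conditioned case.

**Example 1.** Let $n=1$ and $M(\omega)\equiv1$. Let $q(\omega)=-1$ with probability $1-p$ and $q(\omega)=(1-p)/p$ with probability $p$. The expected value solution is $x=0$. Since $f_{\psi_1}(x)=(1-p)(x-1)^2+px^2$, its residual is $1/p$ times the minimum.

Call $g:H\to R$ *$Q$-convex* if $g-\lambda Q$ is convex for some $\lambda\ge0$, and define

$$\Gamma(\psi)=\inf\{\alpha\ge1\mid \psi\le g\le\alpha\psi\ \text{ for some $Q$-convex } g\}, \tag{1.5}$$

with $\inf\emptyset=\infty$. This number depends only on $\mu$, $\nu$ and the bivariate function $\psi$.

Our main result, Theorem 3.2, states that $\Gamma(\psi)$ is exactly the best ratio attainable in polynomial time on $\mathcal C(\mu,0)$, for every residual function, unless P = NP. Attainability allows a small additive error on bounded regions and is defined in Section 2. For $\nu>0$ the same statement holds when $X$ may be any polyhedron in $R^n_+$.

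The paper proceeds as follows. In Section 2, we give a dual description of $\Gamma(\psi)$ and attain this ratio by a convex program. In Section 3, we turn the dual description into a matching hardness result. In Section 4, we evaluate $\Gamma(\psi)$ for particular functions, and show that it is infinite for every residual function on the monotone class. In Section 5, we find the exact ratio for the "min" function when $F$ is nonlinear. Section 6 contains concluding remarks.

## 2 Convex approximation of the ERM problem

Complexity statements for the SLCP concern instances with finitely many scenarios and rational data. The set $X$ is $R^n_+$ or, where indicated, a nonempty rational polyhedron in $R^n_+$.

A point $y\in X$ is *$T$-bounded* if $|y_i|\le T$ and $|F_i(y,\omega)|\le T$ for all $i$ and $\omega$. We say that a ratio $\alpha\ge1$ is *attainable* if, for every fixed integer $T$ and every fixed $\varepsilon>0$, some polynomial time algorithm returns $x\in X$ with

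$$f_\psi(x)\le\alpha f_\psi(y)+\varepsilon n\qquad\text{for all $T$-bounded } y\in X. \tag{2.1}$$

The constants $T$ and $\varepsilon$ let us treat every residual function without assumptions on its growth or computability. They only strengthen the hardness results. For $\psi_1$ and $\psi_2$, the algorithm of Section 4 needs neither.

Below, $Z$ denotes a random point of $H$ taking finitely many values, and

$$\Theta(Z):=\mathbf E\,Q(Z-\mathbf EZ)=\mathbf E\,Q(Z)-Q(\mathbf EZ).$$

**Lemma 2.1** *For a residual function $\psi$ and $\alpha\ge1$, the following are equivalent.*

1. *There is a $Q$-convex $g$ with $\psi\le g\le\alpha\psi$.*
2. *There is a $\lambda\ge0$ such that*
$$\psi(\mathbf EZ)+\lambda\Theta(Z)\le\alpha\,\mathbf E\psi(Z)\qquad\text{for all } Z. \tag{2.2}$$
3. *There is no finite family $Z_1,\dots,Z_m$ with*
$$\sum_i\Theta(Z_i)>0,\qquad\sum_i\psi(\mathbf EZ_i)>\alpha\sum_i\mathbf E\psi(Z_i). \tag{2.3}$$

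*Moreover, the infimum in (1.5) is attained when it is finite.*

**Proof:** Jensen's inequality for $g-\lambda Q$ gives $g(\mathbf EZ)+\lambda\Theta(Z)\le\mathbf Eg(Z)$, so 1 implies 2. Conversely, assume 2 and put

$$h(z)=\inf\{\mathbf E(\alpha\psi-\lambda Q)(Z)\mid\mathbf EZ=z\}.$$

This is the convex hull of $\alpha\psi-\lambda Q$. By (2.2), $\psi-\lambda Q\le h\le\alpha\psi-\lambda Q$. Hence $g=h+\lambda Q$ satisfies 1.

Summing (2.2) shows that 2 implies 3. Now assume 3, and consider the convex cone in $R^2$ generated by the points

$$\big(\Theta(Z),\ \psi(\mathbf EZ)-\alpha\mathbf E\psi(Z)\big).$$

If it met the open positive quadrant, so would a combination with rational weights. Clearing denominators and repeating members would then give (2.3). The cone can therefore be separated from the quadrant: there is a nonzero $(\lambda_1,\lambda_2)\ge0$ with

$$\lambda_1\Theta(Z)+\lambda_2\big(\psi(\mathbf EZ)-\alpha\mathbf E\psi(Z)\big)\le0\qquad\text{for all } Z.$$

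Since $4\mu\nu<1$, the form $Q$ takes positive values, so some $Z$ has $\Theta(Z)>0$. Thus $\lambda_2>0$, and 2 follows.

Finally, the inequalities in (2.3) are strict, so the set of $\alpha$ satisfying 3 is closed. ∎

**Theorem 2.1** *Suppose that $\Gamma=\Gamma(\psi)<\infty$, and let $g$ be $Q$-convex with $\psi\le g\le\Gamma\psi$.*

1. *For every SLCP in $\mathcal C(\mu,\nu)$, the function $f_g$ is convex on $R^n_+$. Any minimizer $\hat x$ of $f_g$ on $X$ satisfies $f_\psi(\hat x)\le\Gamma\inf_Xf_\psi$.*
2. *The ratio $\Gamma$ is attainable on $\mathcal C(\mu,\nu)$, also with polyhedral $X$.*

**Proof:** Write $g=h+\lambda Q$ with $h$ convex. The quadratic function $f_Q$ is convex by (1.4), and $f_h$ is convex because $F$ is affine. Part 1 follows from $f_\psi\le f_g\le\Gamma f_\psi$.

For Part 2, note that the closure of $h$ still majorizes the continuous function $\psi-\lambda Q$, and is the supremum of its affine minorants. By compactness, the maximum of finitely many of these exceeds $\psi-\lambda Q-\varepsilon/4$ on the box $[0,T]\times[-T,T]$. A small perturbation gives a rational $\tilde\lambda\ge0$ and a maximum $\tilde h$ of finitely many rational affine functions such that, on the box,

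$$\psi-\varepsilon/2\le\tilde g:=\tilde h+\tilde\lambda Q\le\Gamma\psi+\varepsilon/2 .$$

The function $\tilde g$ does not depend on the instance. Minimizing $f_{\tilde g}$ over the $T$-bounded points of $X$ is a rational convex quadratic program, which is solvable exactly in polynomial time [14]. Its solution satisfies (2.1). If there is no $T$-bounded point, any point of $X$ will do. ∎

Part 1 abstracts the convexity arguments of [1, 17]. The next section shows that no other method does better.

## 3 Optimality of the convex approximation

We use the hardness of label cover [2, 19], in the bounded degree form obtained from [9]. Write $[r]=\{1,\dots,r\}$. An instance is a bipartite graph with parts $U,V$ and a map $\pi_{uv}:[r]\to[r]$ for each edge $uv$. All degrees lie between $1$ and $D$, and all vertices of $V$ have the same degree. A labeling $l:U\cup V\to[r]$ satisfies the edge $uv$ if $\pi_{uv}(l(u))=l(v)$. The result is as follows:

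*For every $\delta_0>0$ there are $r,D$ for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a fraction $\delta_0$ of the edges.*

By adding a redundant label, we may take $r$ even. In the spirit of [3], we associate with an instance the linear system

$$y_v\ge0,\quad p_u\ge0,\quad\sum_jp_{uj}\le1,\quad y_v\le\Pi_{uv}p_u\ \text{ for each edge } uv, \tag{3.1}$$

where $y_v,p_u\in R^r$ and $(\Pi_{uv}p_u)_k=\sum_{j:\pi_{uv}(j)=k}p_{uj}$.

Let $N=|V|$. For a constant $L$ depending only on $r$ and $D$, the system has at most $LN$ variables and inequalities, and its coefficient matrix has norm at most $L$. The origin is always a solution. For a satisfiable instance, the indicator vectors of the labels give a solution $(y^*,p^*)$ at which every slack is $0$ or $1$.

Given $\delta,\eta>0$, call $(y,p)$ *informative* if both of the following hold:

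- at most $\eta N$ inequalities of (3.1) are violated by more than $\eta$;
- $\|y_v\|>\delta$ for more than $\delta N$ vertices $v\in V$.

**Lemma 3.1** *For every rational $\delta\in(0,1/2]$ there are $r,D$ and a rational $\eta\in(0,\delta]$ such that it is NP-hard to find an informative point for a satisfiable instance.*

**Proof:** Take $\delta_0=\delta^3/8$. Being informative can be checked in polynomial time. It therefore suffices to show that no informative point exists when every labeling satisfies at most a fraction $\delta_0$ of the edges.

First let $(y',p')$ solve (3.1) exactly. Choose labels independently, giving label $j$ to $u$ with probability at least $p'_{uj}$ and label $k$ to $v$ with probability at least $y'_{vk}$. The edge $uv$ is satisfied with probability at least $(y'_v)^T\Pi_{uv}p'_u\ge\|y'_v\|^2$. Hence $\sum_v\|y'_v\|^2\le\delta_0N$, and at most $\delta N/2$ vertices have $\|y'_v\|>\delta/2$.

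Now let $(y,p)$ satisfy the first condition in the definition. Put

$$p'_u=\frac{(p_u)_+}{\max(1,\|(p_u)_+\|_1)},\qquad y'_v=\min\Big((y_v)_+,\ \min_{u\sim v}\Pi_{uv}p'_u\Big),$$

with componentwise minima. Then $(y',p')$ solves (3.1). For all but $D\eta N$ vertices $v$, the inequalities belonging to $v$, to its edges and to its neighbors hold within $\eta$. For such $v$, every neighbor satisfies $\|p_u-p'_u\|_1\le(2r+1)\eta$, and so

$$\|y_v-y'_v\|\le\sqrt r\,(2r+2)\eta.$$

Choose $\eta$ so that this bound and $D\eta$ are both at most $\delta/2$. Then at most $\delta N$ vertices have $\|y_v\|>\delta$. ∎

The next lemma uses a second scenario to enforce linear inequalities without affecting monotonicity. Let $F_0(x)=M_0x+q_0$ and $f_0(x)=\sum_i\psi(x_i,F_0(x)_i)$. Consider a system of linear inequalities in $x$, and let $\#(x)$ count those violated by more than $\eta$. Write $Cx+c\ge0$ for the system with every inequality repeated $K$ times. For $\rho>0$ and $\delta\in(0,1/2]$, define an SLCP in the variables $(x,s)$ by

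$$F(x,s,\omega^1)=\begin{pmatrix}F_0(x)\\ \rho s\end{pmatrix},\qquad F(x,s,\omega^2)=\begin{pmatrix}F_0(x)-C^Ts\\ \rho s+Cx+c\end{pmatrix}, \tag{3.2}$$

where $\omega^1$ and $\omega^2$ have probabilities $1-\delta$ and $\delta$.

**Lemma 3.2** *Both matrices in (3.2) have the same symmetric part as $\mathrm{diag}(M_0,\rho I)$. If $x\ge0$ satisfies the inequalities, then $f_\psi(x,0)=f_0(x)$. Moreover, for all $(x,s)\ge0$,*

$$f_\psi(x,s)\ge(1-\delta)f_0(x)+K\delta\chi\,\#(x),$$

*where $\chi>0$ depends only on $\psi$, $\rho$ and $\eta$.*

**Proof:** The two matrices differ by a skew-symmetric matrix. The second assertion holds because $\psi(0,b)=0$ for $b\ge0$.

Suppose $(Cx+c)_j<-\eta$. If $\rho s_j\ge\eta/2$, then $\min(s_j,\rho s_j)\ge\frac\eta2\min(1,1/\rho)$. Otherwise $\rho s_j+(Cx+c)_j<-\eta/2$. By (1.3), this coordinate has residual at least $\chi$ in one of the two scenarios. Adding these contributions to that of $x$ in the first scenario proves the inequality. ∎

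**Theorem 3.1** *Let $\psi$ be a residual function and $1\le\alpha<\Gamma(\psi)$. There are $T$ and $\varepsilon>0$ for which it is NP-hard to find $x\in X$ satisfying (2.1) on $\mathcal C(\mu,\nu)$, in each of the following cases.*

1. *$\nu=0$, $X=R^n_+$, and there are two scenarios whose matrices have the same positive definite symmetric part.*
2. *$\nu\ge0$ and $X$ is a polyhedron given with the instance.*

**Proof:** Lemma 2.1 gives $Z_1,\dots,Z_m$ satisfying (2.3). By continuity we may assume that their values and probabilities are rational. Thus each $Z_i$ is uniform on a list $z_{i1},\dots,z_{ik}$ of a common length $k$. Put

$$\bar z_i=\mathbf EZ_i,\qquad\beta=\frac1m\sum_i\psi(\bar z_i),\qquad\gamma=\frac1m\sum_i\mathbf E\psi(Z_i),$$

so that $\beta>\alpha\gamma$. Choose rational $\mu'>\mu$ and $\nu'>\nu$ such that the corresponding $Q'$ and $\Theta'$ still satisfy $\sum_i\Theta'(Z_i)>0$. With $\rho=1/(2\nu')$ and $\ell^2=\rho^2-\mu'/\nu'$, we have

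$$Q'(a,b)=\nu'\big(\ell^2a^2-(b-\rho a)^2\big). \tag{3.3}$$

Here $\ell^2>0$, because $Q'$ takes a positive value. All these quantities are fixed before the small rational number $\delta$ used below.

*Construction.* Take an instance from Lemma 3.1. Index $d=Nk^rm$ coordinates by triples $(v,\sigma,i)$ with $v\in V$, $\sigma:[r]\to[k]$ and $i\in[m]$. Define vectors $\bar a,\bar b\in R^d$ and matrices $A,B$ by

$$\big((\bar a+Ay)_{v\sigma i},\ (\bar b+By)_{v\sigma i}\big)=\bar z_i+\sum_{j=1}^ry_{vj}\,(z_{i\sigma(j)}-\bar z_i). \tag{3.4}$$

For uniformly random $\sigma$, the terms of the sum are independent with mean zero. Therefore

$$\sum_{v,\sigma,i}Q'\big((Ay)_{v\sigma i},(By)_{v\sigma i}\big)=k^r\Big(\sum_i\Theta'(Z_i)\Big)\|y\|^2 .$$

By (3.3), it follows that $A$ is injective and $\|(B-\rho A)y\|\le\ell\|Ay\|$. Put

$$A^\dagger=(A^TA)^{-1}A^T,\qquad M_1=\rho I+(B-\rho A)A^\dagger .$$

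Since $AA^\dagger$ is an orthogonal projection, $\|M_1-\rho I\|\le\ell$. By (3.3) again, $M_0=\mathrm{diag}(M_1,\rho I)$ satisfies (1.4) with $\mu',\nu'$, and hence with $\mu,\nu$.

Choose a rational $\theta>0$ with $L\psi(\theta,\rho\theta)\le\delta$. The variables are $x=(\xi,\zeta)$, where $\xi\in R^d$ and $\zeta$ has the dimension of $p$. Define the affine functions

$$y=A^\dagger(\xi-\bar a),\qquad p=\zeta/\theta,\qquad e=\xi-\bar a-Ay,$$

and let

$$F_0(x)=\big(\bar b+M_1(\xi-\bar a),\ \rho\zeta\big)=\big(\bar b+By+\rho e,\ \rho\zeta\big). \tag{3.5}$$

The inequalities on $x$ are (3.1) together with $e\ge0$ and $-e\ge0$. They always have the solution $(\bar a,0)\ge0$.

*Satisfiable instances.* Let $x^*=(\bar a+Ay^*,\theta p^*)$. This point satisfies the inequalities. At the coordinate $(v,\sigma,i)$, the pair formed by $x^*$ and $F_0(x^*)$ is $z_{i\sigma(l(v))}\in H$. Hence $x^*\ge0$, and summing over all coordinates gives

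$$f_0(x^*)\le\gamma d+LN\psi(\theta,\rho\theta)\le(\gamma+\delta)d. \tag{3.6}$$

The entries of $x^*$, of $F_0(x^*)$ and of the slacks are bounded by an integer $T$ independent of the instance.

*Points that are not informative.* Suppose that $x\ge0$, $\#(x)\le\eta N$, and $(y,p)$ is not informative. Then $\|y_v\|\le\delta$ for all but $\delta N$ vertices. Let $C_0=\max_{i,j}\|z_{ij}-\bar z_i\|$. When $\|y_v\|\le\delta$, the sum in (3.4) has mean square at most $C_0^2\delta^2$ over $\sigma$. Its norm is therefore at most $C_0\sqrt\delta$ for all but a fraction $\delta$ of the maps $\sigma$. Also, at most $\eta N\le\delta N$ entries of $e$ exceed $\delta$ in absolute value.

By (3.5), for each $i$ and all but a fraction $3\delta$ of the pairs $(v,\sigma)$,

$$\big\|\big(\xi_{v\sigma i},F_0(x)_{v\sigma i}\big)-\bar z_i\big\|\le C_0\sqrt\delta+(1+\rho)\delta .$$

Since $\psi$ is continuous and nonnegative, $f_0(x)\ge(\beta-o(1))d$ as $\delta\to0$, uniformly in the instance and in $x$. As $\beta>\alpha\gamma$, we can fix $\delta$ so that all such $x$ satisfy

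$$(1-\delta)f_0(x)>\big(\alpha(\gamma+\delta)+\delta\big)d=:W. \tag{3.7}$$

*Conclusion.* In case 2, use the single scenario $F_0$, and let $X$ consist of the nonnegative solutions of the inequalities. In case 1, use (3.2) with $K$ so large that $K\delta\chi\eta N>W$. This $K$ is independent of the instance, because $d/N$ is constant. By Lemma 3.2, the resulting SLCP lies in $\mathcal C(\mu,0)$ and has the stated form.

In both cases, (3.7) and Lemma 3.2 show that every feasible point with $f_\psi\le W$ yields an informative $(y,p)$. The dimension satisfies $n\le C_1d$ for a constant $C_1$. Put $\varepsilon=\delta/C_1$. For a satisfiable instance, (3.6) shows that any point satisfying (2.1) has $f_\psi\le W$. The construction takes polynomial time, so Lemma 3.1 completes the proof. ∎

Theorems 2.1 and 3.1, together with the attainment in Lemma 2.1, give our main result.

**Theorem 3.2** *Assume* P $\ne$ NP*, and let $\psi$ be a residual function. For the ERM problem on $\mathcal C(\mu,0)$ with $X=R^n_+$, a ratio $\alpha$ is attainable if and only if $\alpha\ge\Gamma(\psi)$. In particular, the ratio $1$ is attainable if and only if*

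$$\psi(a,b)-\lambda(ab-\mu a^2)$$

*is convex on $H$ for some $\lambda\ge0$. The same statements, with $Q$ in place of $ab-\mu a^2$, hold on $\mathcal C(\mu,\nu)$ when polyhedral $X$ is allowed.*

**Remark 3.1.** Converting an arbitrary gap example for a convex relaxation into a hardness result is the theme of Raghavendra's theorem [18] on constraint satisfaction, which assumes the unique games conjecture. Here label cover suffices. The averaging in (3.4) converts the scalar condition $\sum_i\Theta(Z_i)>0$ into monotonicity of a matrix.

## 4 ERM with particular NCP functions

For the lower bounds below, it is enough to test (2.2) on random points with two values. Let

$$\Lambda(\psi)=\sup_{a,b>0}\frac{\psi(a,b)}{ab}\in(0,\infty].$$

**Lemma 4.1** *Suppose that (2.2) holds. Then $(1+2\sqrt{\mu\nu})\lambda\ge\Lambda(\psi)$, and*

$$\lambda Q(z-z_0)\le\alpha\psi(z)\qquad\text{for all } z,z_0\in H \text{ with } \psi(z_0)=0. \tag{4.1}$$

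**Proof:** Let $Z$ equal $z$ with probability $p$ and $z_0$ otherwise. Then $\Theta(Z)=p(1-p)Q(z-z_0)$. Dropping the term $\psi(\mathbf EZ)$ in (2.2), dividing by $p$ and letting $p\to0$ gives (4.1).

For $z=(0,b/p)$ and $z_0=(a/(1-p),0)$ with $a,b>0$, inequality (2.2) becomes

$$\psi(a,b)\le\lambda\Big(ab+\mu a^2\frac p{1-p}+\nu b^2\frac{1-p}p\Big).$$

The infimum of the right side over $p\in(0,1)$ is $\lambda(1+2\sqrt{\mu\nu})ab$. ∎

**Theorem 4.1**

1. *If $\mu=0$, then $\Gamma(\psi)=\infty$ for every residual function. Thus approximating the ERM problem for monotone SLCPs within any constant ratio is NP-hard, whichever residual function is used.*
2. *If $\nu=0$, then $\Gamma(\psi_1)=\Gamma(\psi_2)=\infty$ for every $\mu$. Also, $\Gamma(\psi_3)=\infty$ for all $\mu,\nu$.*
3. *If $\mu>0$ and $\nu=0$, then $\Gamma(\psi^\tau)=\max(1,\tau/(2\mu))$.*

**Proof:** Suppose (2.2) holds. Lemma 4.1 gives $\lambda>0$ and $\Lambda(\psi)<\infty$.

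For Part 1, take $z=(0,-1)$ and $z_0=(t,0)$ in (4.1). Then $\lambda(t-\nu)\le\alpha\psi(0,-1)$ for all $t>0$, which is impossible. The hardness follows from Theorem 3.1.

For Part 2, the choice $z=(1,t)$, $z_0=0$ gives $\lambda(t-\mu)\le\alpha\psi(1,t)$. This fails for large $t$, because $\psi_1(1,t)$ and $\psi_2(1,t)$ are at most $1$. For the last assertion, $\Lambda(\psi_3)=\infty$.

For Part 3, letting $b\to\infty$ shows that $\Lambda(\psi^\tau)\ge1$, so $\lambda\ge1$. Taking $z=(0,-1)$ and $z_0=(1/(2\mu),0)$ in (4.1) gives $\alpha\ge\tau/(2\mu)$. Conversely, $\psi^\tau-Q$ is convex for $\tau\le2\mu$. Moreover, $\psi^\tau$ is nonincreasing in $\tau$, while $2\tau\psi^\tau=b^2-(b-\tau a)_+^2$ is nondecreasing. For $\tau>2\mu$ this gives $\psi^\tau\le\psi^{2\mu}\le\frac\tau{2\mu}\psi^\tau$. ∎

**Remark 4.1.** In the hard instances of Part 1, each of the two scenarios is a positive definite linear complementarity problem, and so is the expected value problem. All three are solvable in polynomial time. The difficulty comes from choosing one $x$ for both scenarios.

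We now turn to $\mathcal C_\kappa$. The required convex model is the implicit Lagrangian of Mangasarian and Solodov [16], normalized as

$$g_\kappa(a,b)=\frac\kappa{\kappa-1}\Big(ab+\frac{(a-\kappa b)_+^2-a^2+(b-\kappa a)_+^2-b^2}{2\kappa}\Big).$$

Its comparability with $\psi_1$ goes back to [15], and its convexity properties to [17] and [1]. Our contribution is that it is an optimal model.

**Theorem 4.2** *Let $\kappa>1$ be rational. On $\mathcal C_\kappa$ we have $\Gamma(\psi_1)=(\kappa+1)/2$ and, for $\kappa\ge23$,*

$$(3-2\sqrt2)(\kappa-1)\le\Gamma(\psi_2)\le(3-2\sqrt2)(\kappa+7).$$

*Any minimizer of the convex function $f_{g_\kappa}$ on $X$ achieves both upper bounds as approximation ratios, with no additive error or boundedness restriction. For finite rational instances, such a minimizer is computable in polynomial time.*

**Proof:** Since $Q=ab-(a^2+b^2)/(2\kappa)$, the function $g=g_\kappa$ is $Q$-convex. For a finite instance, minimizing $f_g$ is a convex quadratic program after auxiliary variables are introduced for the positive parts. It remains to compare $g$ with $\psi_1,\psi_2$ and to prove the lower bounds. Put

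$$\alpha_0=\frac{\kappa+1}2,\qquad c=1-\frac1{\alpha_0},\qquad s=\frac{a+b}2,\qquad t=\frac{|a-b|}2 .$$

On $H$ we have $\psi_1=(s-t)^2$ and

$$g=\begin{cases}s^2-t^2/c,& t\le cs,\\ \alpha_0\psi_1,& t\ge cs.\end{cases}$$

In the first region, $g\ge s^2-st\ge\psi_1$ and $\alpha_0\psi_1-g=\frac{\alpha_0}c(t-cs)^2\ge0$. Hence $\psi_1\le g\le\alpha_0\psi_1$ on $H$.

Suppose that (2.2) holds for $\psi_1$ with some $\alpha\le\alpha_0$. Let $Z$ be uniform on $(1+c,1-c)$ and $(1-c,1+c)$. Then

$$1-\lambda c^2(1+1/\kappa)\le\alpha_0(1-c)^2=1-c,$$

so $\lambda\ge\kappa/(\kappa-1)$. Since $Q(\kappa,1)=(\kappa^2-1)/(2\kappa)$, inequality (4.1) with $z=(\kappa,1)$ and $z_0=0$ gives $\alpha\ge\alpha_0$.

For the FB function, put $\Lambda_2=\psi_2(1,1)=6-4\sqrt2$. Lemma 4.1 gives $\lambda\ge\Lambda_2\kappa/(\kappa+1)$. As $\psi_2(\kappa,1)\le1$, the same choice in (4.1) gives $\alpha\ge\Lambda_2(\kappa-1)/2$.

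Next we show $\psi_2\le\Lambda_2g$. We have $\psi_2\le4\psi_1$ on $H$, and $\Lambda_2\alpha_0\ge4$ for $\kappa\ge23$. This settles the region $t\ge cs$. In the other region, take $s=1$ by homogeneity. Then $\psi_2=6+2t^2-4\sqrt{2+2t^2}$ is convex in $t^2$, and $g$ is affine in $t^2$. The inequality holds at $t=0$ and $t=c$, hence in between.

Finally we show $g\le(\alpha_0+3)\psi_2$. If $\min(a,b)\le0$, this follows from $\psi_1\le\psi_2$. Let $a,b>0$ and $w=\max(a,b)/\min(a,b)$. In both regions $g\le s^2-t^2=ab$, so $g\le\min(w,\alpha_0)\psi_1$. Moreover,

$$\sqrt{\psi_2}=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\ge\frac{ab}{a+b},$$

so $\psi_1\le(1+1/w)^2\psi_2\le(1+3/w)\psi_2$. This proves the claim, and therefore $\psi_2\le\Lambda_2g\le\Lambda_2(\alpha_0+3)\psi_2$. ∎

On $\mathcal C_\kappa$, Theorem 3.1 uses a polyhedral set $X$. The next theorem shows that the leading constants remain optimal for the original problem of [5].

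**Theorem 4.3** *Let $\psi$ be $\psi_1$ or $\psi_2$, and let $0<\varepsilon<1$. For every sufficiently large rational $\kappa$, it is NP-hard to find $x\ge0$ with*

$$f_\psi(x)\le(1-\varepsilon)\,\frac{\psi(1,1)}2\,\kappa\,\inf_{R^n_+}f_\psi$$

*for SLCPs in $\mathcal C_\kappa$ with two scenarios.*

**Proof:** Take a small $\delta$ and an instance from Lemma 3.1. Put $d=N2^r$, and define $t\in R^d$ by $t_{v\sigma}=\sigma^Ty_v$ for $\sigma\in\{-1,1\}^r$. Let $w=(2^{r/2}y,\theta p)$, where $\theta>0$ is rational and $L\theta^2\le\delta$. Then $t$ is a linear function of $w$, and $\|t\|\le\|w\|$.

For an integer $h\in[1,\kappa]$ chosen below, use the variables $x=(hw,z)$ with $z\in R^d$, and set

$$F_0(x)=(hw/\kappa,\ z-2t).$$

The inequalities are (3.1) and $\pm(z-\mathbf 1-t)\ge0$. Form the SLCP (3.2) with $\rho=1$ and a constant $K$ satisfying $K\delta\chi\eta N\ge d$. This $K$ is independent of $h$ and $\kappa$.

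We first verify (1.4). For a direction $\Delta=(hw,z,s)$,

$$\Delta^T\mathbf E[M]\Delta\ge(h^2/\kappa-1)\|w\|^2+\|z-t\|^2+\|s\|^2 .$$

As functions of $(w,z)$, the inequalities have a coefficient matrix whose norm is bounded independently of the instance, $h$ and $\kappa$. Since $1\le h\le\kappa$, it follows that

$$\|\Delta\|^2+\mathbf E\|M\Delta\|^2\le h^2\|w\|^2+C_2\big(\|w\|^2+\|z-t\|^2+\|s\|^2\big),$$

where $C_2$ depends only on $\psi$ and $\delta$. Take $h=\lceil\sqrt{2\kappa+C_2}\,\rceil$. For large $\kappa$ we have $h\le\kappa$ and $C_2\le2\kappa$, and the two inequalities show that the SLCP lies in $\mathcal C_\kappa$.

For a satisfiable instance, take $(y,p)=(y^*,p^*)$, $z=\mathbf 1+t$ and $s=0$. Every entry of $t$ is $\pm1$, so each pair $(z_j,z_j-2t_j)$ is $(2,0)$ or $(0,2)$. Since $\psi(a,b)\le b^2$ for $a,b\ge0$,

$$\inf f_\psi\le\frac{h^2}{\kappa^2}\|w\|^2\le\frac{h^2}{\kappa^2}(1+\delta)d .$$

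Now consider $(x,s)\ge0$ for which $(y,p)$ is not informative. If $\#(x)>\eta N$, then $f_\psi\ge d\ge\psi(1,1)d$. Otherwise, as in the proof of Theorem 3.1, all but a fraction $3\delta$ of the indices $j$ satisfy $|t_j|\le\sqrt\delta$ and $|z_j-1-t_j|\le\delta$. The corresponding pairs $(z_j,z_j-2t_j)$ tend to $(1,1)$ as $\delta\to0$. In either case,

$$f_\psi(x,s)\ge(\psi(1,1)-o(1))\,d\qquad\text{as }\delta\to0,$$

uniformly in $\kappa$.

Fix $\delta$ small, and then let $\kappa$ be large. Since $h^2/\kappa\to2$, any point with the stated ratio yields an informative $(y,p)$. Lemma 3.1 completes the proof. ∎

## 5 Stochastic nonlinear complementarity problems

In this section, $F$ may be nonlinear, $F(x,\cdot)$ is square integrable for each $x\ge0$, and $f=f_{\psi_1}$. For $\kappa>1$, the condition defining $\mathcal C_\kappa$ extends to

$$\mathbf E\|F(x,\omega)-F(y,\omega)-\kappa(x-y)\|^2\le(\kappa^2-1)\|x-y\|^2\qquad\forall x,y\ge0. \tag{5.1}$$

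For affine $F$, expanding the square recovers (1.4) with $\mu=\nu=1/(2\kappa)$.

**Theorem 5.1** *Under (5.1), the map*

$$x\mapsto\mathbf E\big[(x-F(x,\omega)/\kappa)_+\big]$$

*is a contraction of $R^n_+$ with modulus $\sqrt{1-\kappa^{-2}}$. Its fixed point $\hat x$ satisfies $f(\hat x)\le\kappa^2\inf_{R^n_+}f$.*

**Proof:** The contraction property follows from (5.1), Jensen's inequality and the nonexpansiveness of $(\cdot)_+$. In the rest of the proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the $L^2$ inner product and norm of random vectors. For $y\ge0$, put

$$\xi=\min(\hat x,F(\hat x,\omega)/\kappa),\qquad\phi=\min(y,F(y,\omega)),\qquad\Delta=\hat x-y,$$

$$G=F(\hat x,\omega)-F(y,\omega)-\kappa\Delta,\qquad V=\Delta-\xi+\phi .$$

The fixed point equation says that $\mathbf E\xi=0$.

The pairs $(\hat x-\xi,\,F(\hat x,\omega)-\kappa\xi)$ and $(y-\phi,\,F(y,\omega)-\phi)$ are both nonnegative and complementary. Their differences therefore satisfy

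$$\langle V,\ \kappa V+G-(\kappa-1)\phi\rangle\le0 .$$

Using this lower bound for $\langle V,\phi\rangle$, completing the square, and applying (5.1), we obtain

$$\begin{aligned}|\Delta|^2+|\xi|^2=|V-\phi|^2&\le|\phi|^2-\frac{(\kappa+1)|V|^2+2\langle V,G\rangle}{\kappa-1}\\&\le|\phi|^2+\frac{|G|^2}{\kappa^2-1}\le f(y)+|\Delta|^2 .\end{aligned}$$

Thus $|\xi|^2\le f(y)$. Since $\min(a,b)^2\le\kappa^2\min(a,b/\kappa)^2$ on $H$, we have $f(\hat x)\le\kappa^2|\xi|^2\le\kappa^2f(y)$. ∎

**Remark 5.1.** The orthogonality argument is related to the bound of Tsitsiklis and Van Roy [20] for projected fixed points in optimal stopping. The idea of replacing a nonconvex least squares problem by a monotone equation also appears in [13].

**Theorem 5.2** *Let $\kappa>1$ and $1\le\alpha<\kappa^2$. There is a $c>0$ such that, for infinitely many $n$, the following holds. Every randomized algorithm that accesses $F$ only through at most $e^{cn}$ evaluations on $R^n_+$ fails, with probability at least $1/2$, to find $x\ge0$ with $f(x)\le\alpha\inf f$ on some problem with two scenarios satisfying (5.1).*

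**Proof:** Let $\ell=\sqrt{\kappa^2-1}$. Fix a small $\delta>0$ and an integer $r\ge4/\delta$. Let $n=mr+1$, and write $x=(u,s)\in R^{mr}_+\times R_+$. Choose a unit vector $w\in R^{mr}_+$ by placing the entry $1/\sqrt m$ at one uniformly random position in each of $m$ blocks of length $r$, independently. Put $h(u)=\min(\|u-w\|,1-\delta)$ and

$$F(x,\omega^1)=\kappa x,\qquad F(x,\omega^2)=\kappa x-\big(0,\ \ell h(u)/\delta\big),$$

with probabilities $1-\delta^2$ and $\delta^2$. Since $h$ is $1$-Lipschitz, (5.1) holds. We have

$$f(x)=\|u\|^2+(1-\delta^2)s^2+\delta^2\min\big(s,\ \kappa s-\ell h(u)/\delta\big)^2 .$$

Taking $u=(\ell^2/\kappa^2)w$ and $s=0$ shows that $\inf f\le\ell^2/\kappa^2$. On the other hand,

$$\ell h(u)\le\delta\kappa s+\delta\,\big|\min(s,\kappa s-\ell h(u)/\delta)\big|,$$

so the Cauchy-Schwarz inequality gives

$$\ell^2h(u)^2\le\Big(1+\frac{\delta^2\kappa^2}{1-\delta^2}\Big)f(x).$$

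For sufficiently small $\delta$, every $x$ with $f(x)\le\alpha\inf f$ must therefore satisfy $\|u-w\|<1-\delta$.

For fixed $u\ge0$, this event implies that $u\ne0$ and that $\hat u=u/\|u\|$ satisfies $\hat u^Tw\ge\sqrt\delta$. The mean of $\hat u^Tw$ is at most $\|\mathbf Ew\|=r^{-1/2}\le\sqrt\delta/2$. It is a sum of $m$ independent terms whose squared ranges add up to at most $1/m$. By Hoeffding's inequality, the event has probability at most $e^{-m\delta/2}$.

Run the algorithm on the problem with $h\equiv1-\delta$. Its queries and output are independent of $w$. With probability at least $1-(e^{cn}+1)e^{-m\delta/2}$, none of them satisfies $\|u-w\|<1-\delta$. In that case the algorithm behaves identically on the problem defined by $w$, and fails. Taking $c=\delta/(4r)$ and $m$ large, and averaging over $w$, completes the proof. ∎

## 6 Concluding remarks

We have measured the computational cost of the nonconvexity that Chen and Fukushima identified in the ERM method. On monotone and strongly monotone SLCPs, the best attainable ratio for any residual function is the one given by its closest $Q$-convex replacement, unless P = NP. Monotonicity alone never gives a constant ratio. With a bounded condition number, the expected implicit Lagrangian gives dimension-free ratios with optimal leading constants for both the "min" and FB functions, whereas the expected value method has no such guarantee.

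Two questions remain. For $X=R^n_+$ and fixed $\nu>0$, we have not determined the exact threshold; Theorem 4.3 is sharp only as $\kappa\to\infty$. Also, our hard instances with $X=R^n_+$ have a random coefficient matrix, so smaller ratios may be possible when only $q(\omega)$ is random.
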